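# The Cost of Certifying Mamba: Tight Robustness Certificates at Every Sequence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective State Space Models (SSMs) such as Mamba process streams of unbounded length. Their existing robustness certificates are upper bounds that can exceed observed errors by orders of magnitude. This paper determines the cost of computing the true worst case, over all lengths, to additive accuracy $\varepsilon$. Let $d$ be the width and $\rho$ the ratio between the largest and smallest step size. Let $N$ bound $1/\varepsilon$, the gains, the Lipschitz constants and the *logarithm* of the memory length. At every fixed depth, the worst case can be computed in time $(\rho N)^{O(d\log^2N)}$, up to a factor polynomial in the state dimension and the specification. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor, already for two layers. When $\rho$ is unrestricted, depth gives a sharp threshold. One layer with a bounded number of step sizes has a fully polynomial additive approximation scheme, whereas two layers of constant width, with one step size each, are PSPACE-complete.

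## 1. Introduction

Recurrent sequence models read arbitrarily long inputs with a fixed amount of memory. Structured SSMs (Gu et al., 2022) make the recurrence linear, so it can be evaluated by a parallel scan (Smith et al., 2023). Mamba (Gu & Dao, 2024) lets each input choose its own step size, and thereby decide how much of the state to keep.

Cao et al. (2026) observed that such a layer samples a continuous-time linear system at input-dependent times. They used this view to derive robustness certificates from the weights of one layer. Their bounds lie two to three orders of magnitude above their measurements, and they name tighter bounds and multi-layer models as open directions.

A gap between a bound and an attack does not show which of the two is loose. Settling this requires a supremum over infinitely many input sequences. Gridding the state space is exponential in the state dimension. Enumerating inputs is exponential in the memory length, which can itself be exponential in the weights. Can the true worst case be computed faster? Which feature of the architecture determines the cost?

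Our starting point is that the parallel scan is a computation on a binary tree. We show that its messages can be compressed to very few bits, so that dynamic programming can optimize over all inputs at once. This leads to three results:

- **Tight certificates at any depth.** For fixed width and depth and a polynomially bounded step-size ratio, the worst case over all lengths is computable in quasi-polynomial time.
- **A matching lower bound.** The exponent of this algorithm is optimal in width, step-size ratio and precision together, assuming the Exponential Time Hypothesis.
- **A depth threshold.** With one unrestricted step size per layer, tight robustness certification is polynomial for one layer and PSPACE-complete for two.

## 2. Related Work

### 2.1. Certificates for State Space Models

The bound of Cao et al. (2026) grows linearly with sequence length. Humphries & Midgley (2026) obtain a length-independent bound by measuring step-size changes on a logarithmic scale. Our Lemma B.1 is a variant of their estimate. Their block-level certificates remain more than five orders of magnitude above their attacks. Xie & Alanwar (2026) propagate intervals through deep diagonal stacks over unbounded contexts. Their method is exact in time given the per-step coefficient intervals, but computing those intervals loses precision. None of these methods guarantees a prescribed distance from a network's true worst case.

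### 2.2. Complexity of Verification

Verifying a feedforward ReLU network is NP-complete (Katz et al., 2017). The closest work on SSMs is that of Alsmann & Lange (2025). They show that exact satisfiability is undecidable, is NP-complete under a unary length bound, and is PSPACE-complete in fixed-width arithmetic. Their PSPACE reduction uses a growing number of layers and dimensions. Our lower bounds hold at depth two, with bounded real states, polynomial Lipschitz constants and a constant output gap. We follow their pattern of recovering the previous token, checking a transition and recording failures.

### 2.3. Hierarchical Approximation

Our algorithms use the two-pass scan of Blelloch (1990) and the rounding of dynamic programs (Ibarra & Kim, 1975). Merging slow modes into one message is in the spirit of the fast multipole method (Greengard & Rokhlin, 1987). Simplifying an instance along a hierarchical partition follows Arora (1998). Compression of exponential sums is classical (Beylkin & Monzón, 2005), as is the Fourier analysis of Hankel kernels in logarithmic time (Peller, 2003) used in our lower bound. The new steps are the compression of a deep selective scan, uniformly over inputs, and a memory construction that matches its message size.

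## 3. Main Results

### 3.1. Problem Setup

Vector norms are maximum norms, and $X=[-1,1]^d$. A layer of *width* $d$ has at most $d$ channels and any number $n$ of modes. Channel $j$ has a step size $\Delta_j:X\to(0,\infty)$ and a drive $\phi_j:X\to[-1,1]$. Mode $i$ belongs to a channel $j(i)$ and has a rate $\lambda_i>0$ and a readout vector $c_i\in\mathbb R^d$. Starting from $h_0=0$, the layer computes

$$h_{t+1,i}=e^{-\lambda_i\Delta_{j(i)}(x_t)}h_{t,i}+\big(1-e^{-\lambda_i\Delta_{j(i)}(x_t)}\big)\phi_{j(i)}(x_t),\tag{1}$$

$$z_t=\sum_i c_ih_{t,i},\qquad x'_t=F(x_t,z_t),\tag{2}$$

where $F:X\times\mathbb R^d\to X$. All states lie in $[-1,1]$. A *network* is a composition of $L$ layers. Its output $y$ is the first output coordinate at the last position.

Equation (1) is the zero-order-hold scan with real diagonal $A$. The map $F$ can include gating, residual connections and an MLP. If $B(u)$ and $C(u)$ are affine in an $m$-dimensional input and the output has dimension $m$, expansion in monomials gives $d\le m(m+1)$, whatever the state dimension. Separate nonlinear gates for individual states can increase $d$.

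**Lemma 3.1** (Scan as sampling; Cao et al., 2026). *Fix $t$ and a channel $j$. For $k<t$, put $s_k=\sum_{k<l<t}\Delta_j(x_l)$. Let $w_j(s)=\phi_j(x_k)$ on $[s_k,s_k+\Delta_j(x_k))$, and let $w_j=0$ elsewhere. Every mode of this channel satisfies*

$$h_{t,i}=\int_0^\infty\lambda_ie^{-\lambda_is}w_j(s)\,ds.\tag{3}$$

*Proof.* Unroll (1) and integrate over each interval. $\square$

A *specification* is a finite directed graph with initial vertices, accepting vertices and edges labelled by inputs. Its *words* are the labels of nonempty paths from an initial to an accepting vertex. We assume there is at least one. Define

$$Y^*=\sup\{y(u):u\text{ is a word of the specification}\}.$$

To *certify to accuracy* $\varepsilon\in(0,1]$ is to compute $Y$ with $|Y-Y^*|\le\varepsilon$. Then $Y+\varepsilon$ is a valid bound with slack at most $2\varepsilon$. Specifications can express arbitrary adversarial prefixes, substitutions in a given prompt, edit budgets and finite horizons.

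Global robustness is a special case. For a vocabulary $\mathcal V$, let

$$R(\delta)=\sup\big\{|y(u)-y(\tilde u)|:\ T\ge1,\ u,\tilde u\in\mathcal V^T,\ \max_t\|u_t-\tilde u_t\|\le\delta\big\}.\tag{4}$$

To compute it, run two copies of the network on pairs of inputs and output $(y-\tilde y)/2$. This doubles the width.

### 3.2. Assumptions

Dividing a channel's step size by a constant and multiplying its rates by that constant leaves (1) unchanged. We use this freedom in (A1).

**Assumption 3.2.** Integers $\rho\ge1$ and $N\ge2$ are given such that:

(A1) **Step-size ratio:** $1\le\Delta_j(x)\le\rho$ for all channels and all $x\in X$.

(A2) **Timescales:** $\log\rho\le N$ and $|\log\lambda_i|\le N$.

(A3) **Conditioning:** $N$ bounds $d$, $L$, $1/\varepsilon$, each layer's gain $\sum_i\|c_i\|$, and the Lipschitz constants of $\phi_j$, $\log\Delta_j$ and $F$.

(A4) **Description:** The network and specification have rational parameters and total bit length $S$. The static maps can be evaluated to $b$ bits in time polynomial in $S$, $N$, $b$ and the length of the argument.

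The logarithm of softplus is $1$-Lipschitz, so Mamba's gate fits (A3). Condition (A2) permits memory lengths up to $e^N$.

### 3.3. Main Theorems

**Theorem 3.3** (Tight certification at all lengths). *Under Assumption 3.2, a deterministic algorithm certifies to accuracy $\varepsilon$ in time*

$$S^{O(1)}\,(\rho N)^{O(dL^4\log^2N)}.\tag{5}$$

*It also returns, in compressed form, a word whose output is within $\varepsilon$ of the reported value. The same time suffices to approximate $R(\delta)$ for continuous inputs, $\mathcal V=X$. Certification is also possible in space polynomial in $S$ and $N$.*

*Proof Sketch.* Lemma 3.1 lets us keep $O(L\log N)$ modes per channel in each dyadic interval of rates. We then reset every mode periodically, with a period much longer than its memory. At any level of the scan tree, fast modes have just been reset, and slow modes can be merged. Only $O(L\log(\rho N))$ intervals of rates remain, and each remaining number needs $O(L\log N)$ bits. Algorithm 1 enumerates these messages. Appendix B gives the complete proof. $\square$

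---

**Algorithm 1** Tight Certification of a Deep Selective SSM

**Input:** Network, specification, accuracy $\varepsilon$

1. Interpolate the rates in each dyadic interval (Lemma B.2).
2. Give each mode a reset period $2^{k_i}$ (Lemma B.3), and set $H=\max_i k_i$.
3. List the consistent scan messages for every single edge (Lemma B.4).
4. For $k=1,\dots,H$, join entries for paths of length $2^{k-1}$ into entries for paths of length $2^k$.

**Output:** The largest output among the admissible root entries

---

We use the Exponential Time Hypothesis (ETH; Impagliazzo & Paturi, 2001) through its consequence that 3-SAT on $\nu$ variables has no $2^{o(\nu)}$-time algorithm.

**Theorem 3.4** (The exponent is optimal). *Let $m,p,b$ be positive integers with $m\le2^p$ and $p\le b\le2^p$. Given a 3-CNF formula with at most $mbp^2$ variables and no repeated clauses, one can construct in time $2^{O(p)}$ a two-layer network with softplus step sizes and*

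$$d=3m+1,\qquad\rho\le2^{O(b)},\qquad S,N\le2^{O(p)}.$$

*Over all words on its vocabulary, $Y^*\ge0.9$ if the formula is satisfiable, and $Y^*\le0.1$ otherwise.*

*Hence, under ETH, certification at depth two is impossible in time $S^{O(1)}(\rho N)^{o(d\log^2N)}$. For $d=4$ and $\rho\le N$, it is impossible in time $S^{O(1)}N^{o(\log^2N)}$.*

*Proof Sketch.* With geometrically spaced step sizes, one channel stores $bp^2$ bits so that distinct contents give readout sequences at distance $2^{-O(p)}$. The input proposes a computation. The first layer compares what it claims to read with what it wrote earlier, and the second layer records any mismatch. Appendix C gives the complete proof. $\square$

*Remark 3.5* (Memory length versus selectivity). With the other parameters fixed, a memory of $\tau$ tokens costs a factor $\exp(O((\log\log\tau)^3))$ in (5), and the state dimension enters polynomially. In contrast, a step-size ratio $\rho$ costs a factor $\rho^{\Theta(d\log^2N)}$ throughout the range of Theorem 3.4.

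## 4. General Step Sizes and the Limits of Verification

Softplus gates make $\rho$ exponential in the weights. Humphries & Midgley (2026) report a certified step-size floor of about $10^{-21}$ for a small trained model. We therefore also study costs that may depend on $\rho$ only through its bit length.

### 4.1. Polynomial-Time Verification of One Layer

For one layer, we allow any width, non-diagonal dynamics and zero step sizes. The layer has $r$ heads, each starting from zero:

$$h^a_{t+1}=e^{\Delta_a(u_t)A_a}h^a_t+\int_0^{\Delta_a(u_t)}e^{sA_a}w_a(u_t)\,ds,\qquad y_t=\sum_{a=1}^rc_a(u_t)^\top h^a_t+f(u_t).\tag{6}$$

For $r=1$ and $w(u)=B(u)u$, this is an output coordinate of the model of Cao et al. (2026). The input of length $S$ lists the specification, the rational matrices $A_a$, the rational values of the maps on the labels, and constants $M,\alpha>0$ with $\|e^{sA_a}\|\le Me^{-\alpha s}$. Let $\Gamma\ge1$ be a given bound on

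$$\max_{u'}\sum_a\int_0^\infty s\,\max_u\big|c_a(u')^\top A_ae^{sA_a}w_a(u)\big|\,ds.\tag{7}$$

For diagonal dynamics, (7) is at most the BIBO bound $\sum_i\max|c_i|\max|w_i|/\lambda_i$. In general, it is at most $M\alpha^{-2}\sum_a\|A_a\|\max\|c_a\|_1\max\|w_a\|$.

**Theorem 4.1** (One layer). *Model (6) can be certified to accuracy $\varepsilon$ in time $(S+\Gamma/\varepsilon)^{O(r)}$. The same holds for $R(\delta)$ on a finite vocabulary.*

The proof is in Appendix D.

### 4.2. Hardness for Two Layers

In this subsection $N$ is written in unary, and all words on a finite vocabulary are allowed.

**Theorem 4.2** (Two layers). *There is a constant $c>0$ such that both of the following promise problems are PSPACE-complete for two-layer networks with softplus step sizes.*

*(i) At width four, distinguish $Y^*\ge0.9$ from $\sup|y|\le e^{-N^c}$.*

*(ii) At width three, with one step size per layer and $\delta$ given, distinguish $R(\delta)\ge1.8$ from $R(\delta)\le1.1$.*

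In (ii), the nominal and perturbed inputs advance different clocks. Each clock operates a stack, and two stacks simulate a Turing machine. Thus the time warp identified by Cao et al. (2026) is enough to cause hardness. Appendix C gives the proof.

**Corollary 4.3** (No short, approximately tight certificates). *Unless $\mathrm{NP}=\mathrm{PSPACE}$, no sound system of polynomial-size certificates, checkable in polynomial time, proves $Y^*\le1/2$ for every two-layer network of width four with $\sup|y|\le e^{-N^c}$.*

*Proof.* Such certificates would put the complement of a PSPACE-complete language in NP. $\square$

This applies in particular to rational LMI and sum-of-squares certificates of polynomial bit length.

## 5. Conclusion

At any fixed depth of at least two, and assuming ETH, tight certification over all lengths costs $(\rho N)^{\Theta(d\log^2N)}$ in the range of Theorem 3.4. With one unrestricted step size per layer, the problem passes from polynomial time to PSPACE-completeness when a second layer is added.

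These are worst-case complexity results, and we report no experiments. Algorithm 1 is impractical at the widths of language models. The deep bound assumes real rates and zero-order hold. The optimal dependence on $L$, and the optimal exponent when $\rho=N^{o(1)}$, remain open.

## Impact Statement

This work identifies which formal guarantees for selective SSMs are computationally attainable. The guarantees concern real arithmetic, so applying them to deployed systems also requires control of rounding errors.

## A. Supplementary Table

*Table 1.* Global notation. Other symbols are local to their section.

| Symbol | Meaning |
|---|---|
| $d,\ L,\ n$ | Width, depth, modes per layer |
| $\rho$ | Step-size ratio |
| $N,\ S$ | Conditioning bound, description length |
| $\Delta_j,\ \phi_j$ | Step size and drive of channel $j$ |
| $\lambda_i,\ c_i$ | Rate and readout of mode $i$ |
| $Y^*,\ R(\delta)$ | Worst-case output and worst-case deviation |

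## B. Proof of Theorem 3.3

**Lemma B.1** (Sensitivity; cf. Humphries & Midgley, 2026). *Run a mode of rate $\lambda$ twice from zero, with steps in $[1,\rho]$ and drives in $[-1,1]$. Put $f_t=|\phi_t-\tilde\phi_t|+2|\log\Delta_t-\log\tilde\Delta_t|$, and put $f_t=0$ before the start. Then*

$$|h_t-\tilde h_t|\le\sup_kf_k\qquad\text{and}\qquad|h_t-\tilde h_t|\le\rho\sum_{m\ge1}(1-e^{-\lambda})e^{-\lambda(m-1)}f_{t-m}.\tag{8}$$

*Proof.* Interpolate linearly between the two runs in $\phi_t$ and $\log\Delta_t$. Let $\dot h_t$ be the derivative along the interpolation, and put $g_t=\lambda\Delta_t$. Since $ge^{-g}\le1-e^{-g}$ and $|\phi_t-h_t|\le2$,

$$|\dot h_{t+1}|\le e^{-g_t}|\dot h_t|+(1-e^{-g_t})f_t.$$

Induction bounds $|\dot h_t|$ by $\sup f$. Unrolling, with $e^{-g_t}\le e^{-\lambda}$ and $1-e^{-g_t}\le\rho(1-e^{-\lambda})$, gives the other bound. Integrate along the interpolation. $\square$

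Consequently, a layer of gain at most $G\ge1$ is $3N^2G$-Lipschitz on sequences in the supremum norm.

**Lemma B.2** (Few rates). *For some $p=O(L\log N)$, the modes can be replaced, changing $y$ by at most $\varepsilon/4$ on every word, so that:*

- *each rate $\lambda_i$ lies in $[\Lambda_i,2\Lambda_i]$, where $\Lambda_i$ is a power of two in $[e^{-N}/2,\,2p]$;*
- *each channel has at most $p$ modes for each value of $\Lambda_i$;*
- *each layer has gain at most $G:=2pN$.*

*Proof.* If $\lambda\ge2p$, then $|h_{t+1}-\phi_t|\le2e^{-2p}$. Capping all rates at $2p$ therefore changes each state by at most $4\cdot4^{-p}$.

Let $\mu_1,\dots,\mu_p$ be the Chebyshev nodes of $[\Lambda,2\Lambda]$, with Lagrange polynomials $\ell_m$. On this interval, $|\prod_m(\lambda-\mu_m)|\le2(\Lambda/4)^p$. Also $|\ell_m|\le2$, because after rescaling to $[-1,1]$ we have $\ell_m=\frac1p\big(1+2\sum_{j=1}^{p-1}T_j(\mu_m)T_j\big)$, with $T_j$ the Chebyshev polynomials. On $[\Lambda,2\Lambda]$,

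$$|\partial_\lambda^p(\lambda e^{-\lambda s})|\le(2\Lambda s^p+ps^{p-1})e^{-\Lambda s},$$

and the right side has integral $3\,p!\,\Lambda^{-p}$. The interpolation remainder formula gives

$$\int_0^\infty\Big|\lambda e^{-\lambda s}-\sum_m\ell_m(\lambda)\mu_me^{-\mu_ms}\Big|\,ds\le6\cdot4^{-p}.$$

Replace each mode by this combination of modes, and merge equal rates within each channel. The gain is at most $2pN$. By (3), the readout changes by at most $10N4^{-p}$ on every input sequence.

The original layers are $3N^3$-Lipschitz, so the error $e_\ell$ after $\ell$ layers satisfies $e_\ell\le3N^3e_{\ell-1}+10N^24^{-p}$. Hence $p=O(L\log N)$ suffices. $\square$

From now on we work with this network and number the positions so that the last one is $0$. The *level-$k$ blocks* are the sets $\{-(a+1)2^k+1,\dots,-a2^k\}$ for integers $a\ge0$. Put

$$\zeta=\tfrac\varepsilon4(8\rho N^2G)^{-L},\qquad k_i=\min\{k\ge0:2^k\ge(1+1/\Lambda_i)/\zeta\}.$$

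In the *reset network*, mode $i$ is set to zero at the first position of each level-$k_i$ block, before it is read or updated. Let $H$ be the largest $k_i$ over all layers. Then $H=N^{O(1)}$, and the output of the reset network depends only on the last $2^H$ inputs.

**Lemma B.3** (Resets). *The resets change $y$ by at most $\varepsilon/4$.*

*Proof.* The error just after a reset can be large. We therefore measure sequences, extended by zero before the word begins, in the norm

$$\|f\|_*=\sup_{T\ge1}\frac1T\sum_{-T<t\le0}\|f_t\|.$$

This norm dominates $\|f_0\|$.

*Geometric averaging.* Let $f\ge0$ and $(Pf)_t=\sum_{m\ge1}\beta_mf_{t-m}$, where $\beta_m=(1-e^{-\lambda})e^{-\lambda(m-1)}$. Set $\beta_m=0$ for $m\le0$. The mean of $Pf$ over $-T<t\le0$ equals $\sum_{m\ge0}q_mf_{-m}$, where $q_m=T^{-1}\sum_{i=0}^{T-1}\beta_{m-i}$. These weights sum to one, are at most $1/T$, and decrease for $m\ge T$. Raising the first $T$ weights to $1/T$ gives a nonincreasing sequence of sum at most two. Such a sequence is a nonnegative combination of uniform weights on initial intervals. Thus $\|Pf\|_*\le2\|f\|_*$.

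*One reset mode.* On the same layer input, the states with and without resets differ by at most $e^{-\lambda_io}$ at offset $o$ from the start of a level-$k_i$ block. Read backwards from position $0$, this bound is periodic and increases within each period. Its $*$-norm is therefore its mean over a period, which is at most

$$\frac{2^{-k_i}}{1-e^{-\lambda_i}}\le2^{-k_i}(1+1/\Lambda_i)\le\zeta.$$

*Composition.* Let $E_\ell$ be the $*$-norm of the error after layer $\ell$. By (8) and the two estimates above,

$$E_\ell\le N\big(E_{\ell-1}+G(6\rho NE_{\ell-1}+\zeta)\big)\le7\rho N^2G\,E_{\ell-1}+NG\zeta.$$

Since $E_0=0$, we obtain $E_L\le(8\rho N^2G)^L\zeta=\varepsilon/4$. $\square$

Pad short words on the left with blanks, which have step $1$ and drive $0$ in every layer. The blocks within the last $2^H$ positions form a complete binary tree.

**Lemma B.4** (Compressed scan). *The output of the reset network can be computed to accuracy $\varepsilon/4$ by one upward and one downward pass through this tree per layer. The rules depend only on the layer and the level, and take time polynomial in $S$ and $N$. The messages of a block, over all layers, occupy*

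$$O\big(dL^4\log(\rho N)\log^2N\big)\text{ bits}.\tag{9}$$

*Proof.* Fix a layer, its input sequence and a precision $\eta\in(0,1)$. At level $k$, call mode $i$ *fast* if $k>k_i$, *slow* if $2\rho\Lambda_i2^k\le\eta$, and *active* otherwise. Since $\Lambda_i2^{k_i}\ge1$, mode $i$ is active at level $k_i$. As $k$ increases, a mode can only pass from slow to active and from active to fast. An active mode satisfies

$$\frac{\eta}{2\rho}<\Lambda_i2^k<\frac{2(1+2p)}{\zeta}.\tag{10}$$

*Exact quantities.* For a block $J$ and a channel, let $D(J)=\sum_{t\in J}\Delta_t$ and $m(J)=D(J)^{-1}\sum_{t\in J}\Delta_t\phi_t$. A mode that is not fast has no reset in $J$ after the first position. The block acts on it by

$$h\mapsto e^{-\lambda D(J)}h+(1-e^{-\lambda D(J)})v(J),\tag{11}$$

where $v(J)\in[-1,1]$. If $J_1$ and $J_2$ are the earlier and later halves of $J$, then

$$D=D_1+D_2,\qquad v=\pi v_1+(1-\pi)v_2,\qquad\pi=\frac{e^{-g_2}(1-e^{-g_1})}{1-e^{-g_1-g_2}},\tag{12}$$

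where $g_a=\lambda D_a$. The mean $m$ obeys the same rule with $\pi=D_1/(D_1+D_2)$.

In both cases $|\partial\pi/\partial\log D_a|\le1$. This is immediate for $m$. For $v$, the two derivatives have absolute values

$$\pi(1-\pi)\frac{g_1}{e^{g_1}-1}\qquad\text{and}\qquad\pi(1-\pi)\frac{g_2}{1-e^{-g_2}},$$

and $\pi\le e^{-g_2}$.

A slow mode has $\lambda D\le\eta$, so its state moves by at most $2\eta$ within $J$. Moreover, by (3), $v$ averages the drive against a density on $[0,D]$ that is at least $e^{-\eta}$ times the uniform density. Hence $|v-m|\le2\eta$ for a slow mode.

*Rounding.* Each rule below uses a fixed deterministic procedure that returns a point of a grid of spacing $\Theta(\eta)$, within $\eta$ of the stated expression. Durations are stored through their logarithms. States and means are kept in $[-1,1]$. Hats denote stored values.

*Upward pass.* A block stores $\log\hat D$ and $\hat m$ for each channel, and $\hat v_i$ for each active mode. At a leaf, these are $\log\Delta$, $\phi$ and $\phi$. A parent applies (12). Whenever a rule needs $\hat v_i$ for a slow mode, it uses that channel's $\hat m$.

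The map $(a,b)\mapsto\log(e^a+e^b)$ is $1$-Lipschitz, so $\log\hat D$ has error at most $(k+1)\eta$ at level $k$. Passing from level $k-1$ to level $k$ increases the largest error in the stored means by at most $4k\eta$ for the error in $\pi$, $2\eta$ for the substitution, and $\eta$ for rounding. All these errors are thus $O(H^2\eta)$.

*Downward pass.* A block stores the state $\hat h_i$ at its first position for each active mode, and one vector $\hat\sigma\in\mathbb R^d$ for all slow modes together. At the root no mode is slow, and all these values are zero. A level-$k$ block determines its children's messages as follows.

- For a mode active at level $k$, child $J_1$ receives $\hat h_i$. Child $J_2$ receives the result of (11), evaluated with the upward message of $J_1$.
- For a mode with $k_i=k-1$, both children receive zero.
- Each child inherits $\hat\sigma$. For every mode that becomes slow at level $k-1$, it adds $c_i\hat h_i$ to $\hat\sigma$ and discards $\hat h_i$.

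Rule (11) is a convex combination whose weight is $1$-Lipschitz in $\log D$. A child's state error is therefore at most the larger of the incoming errors in $h$ and $v$, plus $O(H\eta)$. So all state errors are $O(H^2\eta)$.

No mode is fast at a leaf. There we set $\hat z=\hat\sigma+\sum_{i\text{ active}}c_i\hat h_i$ and output $F(x,\hat z)$, rounded within $X$. Each slow mode was recorded at the start of its largest slow block and has since moved by at most $2\eta$. Hence $\|\hat z-z\|=O(GH^2\eta)$.

*Accuracy and size.* Applying the first bound of (8) between resets shows that a reset layer is still $3N^2G$-Lipschitz. This constant does not involve $\rho$. The error after $L$ layers is therefore $N^{O(L)}\eta$, and $\eta=N^{-O(L)}$ suffices.

Each stored number then has $O(L\log N)$ bits. By (10), a layer has $O(dpL\log(\rho N))$ active modes at each level. Multiplying these bounds and summing over the $L$ layers gives (9). $\square$

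**Proof of Theorem 3.3.** Add a non-accepting vertex $\iota$ with a blank loop and with copies of all edges leaving initial vertices. The last $2^H$ symbols of padded words are exactly the labels of paths of length $2^H$ that start at a vertex reachable from $\iota$ and end at an accepting vertex.

Let $\mathcal T_k$ consist of the tuples $(q,q',M^\uparrow,M^\downarrow,\hat y)$ with the following property. Some path of length $2^k$ from $q$ to $q'$ admits messages on its tree that obey all rules of Lemma B.4, other than the initialization at the root. The messages of its top block, over all layers, are $M^\uparrow$ and $M^\downarrow$, and its last leaf outputs $\hat y$.

At a leaf, the label and $M^\downarrow$ determine the inputs to all layers, and hence $M^\uparrow$ and $\hat y$. So $\mathcal T_0$ can be enumerated. Two sibling subtrees interact only through their shared vertex and their top messages. So $\mathcal T_k$ is obtained by enumerating two entries of $\mathcal T_{k-1}$ and the parent's messages, and checking the rules.

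Return the largest $\hat y$ in $\mathcal T_H$ with $q$ reachable from $\iota$, $q'$ accepting and $M^\downarrow=0$. For a given path, the condition $M^\downarrow=0$ determines all messages uniquely. Indeed, a layer's inputs determine its upward pass, then its downward pass, then the next layer's inputs. The returned number is therefore the maximum of the compressed output over all words. By Lemmas B.2–B.4, this output is within $3\varepsilon/4$ of $y$ on every word.

The time bound follows from (9). Storing one derivation per entry, together with a path from $\iota$ to $q$, gives the compressed word. Alternatively, membership in $\mathcal T_k$ can be tested recursively, storing a constant number of tuples per level. This uses space polynomial in $S$ and $N$.

For continuous inputs, put $g=\varepsilon(3N^3)^{-L}$. If $\delta\le g$, then $R(\delta)\le\varepsilon$. Otherwise take a grid in $X$, based at $(-1,\dots,-1)$, whose spacing lies in $[g/2,g]$ and divides $\delta$. Rounding all coordinates down preserves the constraint in (4) and changes each output by at most $\varepsilon$. The grid has $N^{O(dL)}$ points, which (5) absorbs. Rescaling $\varepsilon$ completes the proof. $\square$

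## C. Proofs of Theorems 3.4 and 4.2

In this section we do not normalize the smallest step to one. A *program* consists of channels with scalar readouts and a finite directed graph. Each edge $e$ prescribes a step and a drive for every channel. It also carries an affine *test* $\ell_e(z)$ of the readouts before that step. Some edges are *start* edges and have test zero. Some other edges are *final* and carry a sign $\pm1$. A *run* is a path that begins with its only start edge and ends with a final edge.

**Lemma C.1** (Checker). *Give the edges codes in $[-1,1]$ at mutual distance at least $\delta_0$, and let $\gamma>0$ and $W\ge3$. There is a two-layer network on these codes, with $|y|\le1$, such that:*

*(a) On a run of length at most $e^W/20$ whose tests all satisfy $|\ell_e|\le\gamma$, we have $|y|\ge0.9$.*

*(b) A word with $|y|>e^{-W}$ ends with a run whose tests all satisfy $|\ell_e|<2\gamma$.*

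*In both cases $y$ has the sign of the last edge. The first layer adds one channel and no new step size to the program. The second layer has one mode and step-size ratio $e^{O(W)}$. The description and the Lipschitz constants are polynomial in the program's size, its test coefficients, the logarithm of its step-size ratio, $1/\gamma$, $1/\delta_0$ and $W$.*

*Proof.* The added channel is driven by the current code $x_t$ and shares an existing step size. Give it one mode with $\lambda\Delta\ge\log(8/\delta_0)$ on every edge. Its state $z^0_t$ is then within $\delta_0/4$ of the previous code.

Let $P$ be the set of pairs of codes $(e,e')$ such that $e$ can follow $e'$. Let $b_t$ indicate a start edge, and let $\sigma_t$ be the sign of the current edge, or zero if it is not final. With $\psi(v)=\min\{1,\max\{0,v-1\}\}$, define an alarm

$$a_t=\max\Big\{b_t,\ \psi\big(|\ell_{e_t}(z_t)|/\gamma\big),\ \psi\big(4\operatorname{dist}((x_t,z^0_t),P)/\delta_0\big)\Big\}.$$

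After the first position, the last term is zero for consecutive edges and one otherwise. The first layer outputs $(a_t,b_t,\sigma_t)$. The second layer has rate $1$, drive $b_t$, step $\operatorname{softplus}(W(2a_t-1))$ and output $\sigma_t(1-a_t)h_t$.

In case (a), the start edge raises $h$ to at least $1-e^{-W}$, and each later step is at most $e^{-W}$. Thus $|y|\ge(1-e^{-3})e^{-1/20}\ge0.9$.

In case (b), the last edge is final and has $a_t<1$. A start edge must occur, since otherwise $h=0$. After the last start edge the drive is zero, so any alarm equal to one would force $h\le e^{-W}$ from then on. The suffix beginning at the last start edge is therefore the required run.

Extend tables indexed by codes through piecewise-linear interpolation, applied to the softplus pre-activations in the case of step sizes. Here we first rescale the steps to be at most one. Extend the test term by $\max_e\big(\psi(|\ell_e(z)|/\gamma)-|x-\operatorname{code}(e)|/\delta_0\big)$, and clip all arguments to their ranges. This gives the stated sizes and Lipschitz constants. $\square$

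By the first bound of (8), rounding rates and steps to relative accuracy $\xi$ changes the states by $O(\xi)$ at every length. The constructions below leave room for this, so their parameters can be taken rational.

Fix positive integers $p$ and $k$, and put $s_j=e^{j/p}$ and $\gamma=e^{-13p}/8$. A *row* is a vector $a\in\{0,2^{-p},\dots,1-2^{-p}\}^k$.

- To *write* $a$, apply $(\Delta,\phi)=(s_j-s_{j-1},a_j)$ for $j=k,\dots,1$, and then $(1,0)$.
- To *read*, apply drive zero with steps $s_0,\ s_1-s_0,\ \dots,\ s_k-s_{k-1}$, and observe the readout after each step.

**Lemma C.2** (Storage). *For some $U=O(k/p+p)$, there is a channel with $(k2^p)^{O(1)}$ modes, rates in $[e^{-U},e^U]$ and gain $O(U)$ with the following property. If two distinct rows are written from the zero state and then read, some observation differs by at least $4\gamma$.*

*Proof.* Put $\kappa=\gamma/k$ and $U=\log(8s_k/\kappa)$. Since $\log k\le p+k/p$, we have $U=O(k/p+p)$. Take rates $\lambda_i=e^{i\kappa}$ for the integers $i$ with $|i\kappa|\le U$, each with readout weight $\kappa$. Let $K(s)=\kappa\sum_i\lambda_ie^{-\lambda_is}$.

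Then $sK(s)$ is a truncated Riemann sum, of mesh $\kappa$, for $f(v)=e^{v-e^v}$. This function has integral one and total variation $2/e$, and $f(v)\le e^{-|v|}$. The full sum is within $\kappa$ of one. For $1\le s\le2s_k$, the omitted terms total at most $4se^{-U}\le\kappa$. Hence $|K(s)-1/s|\le2\kappa/s$ on this interval.

Let $x\ne0$ be the difference of the rows. By (3), the observations at elapsed reading time $t\in\{s_0,\dots,s_k\}$ differ by $\sum_jx_j\int_{s_{j-1}}^{s_j}K(t+s)\,ds$. This is within $2\kappa k/p\le2\gamma$ of

$$Z(t)=\sum_jx_j\int_{s_{j-1}}^{s_j}\frac{ds}{t+s}.$$

Let $\chi=x_j$ on $[(j-1)/p,\,j/p)$, and let $\chi=0$ elsewhere. Substituting $t=e^\alpha$ and $s=e^\beta$ in the double integral of $(t+s)^{-2}$ gives

$$Q:=\sum_{l=1}^kx_l\big(Z(s_{l-1})-Z(s_l)\big)=\iint\frac{\chi(\alpha)\chi(\beta)}{4\cosh^2((\alpha-\beta)/2)}\,d\alpha\,d\beta.$$

The kernel is the logistic density, whose Fourier transform is $\pi\omega/\sinh(\pi\omega)\ge e^{-\pi|\omega|}$. For $|\omega|\le\pi p$,

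$$|\hat\chi(\omega)|=\Big|\frac{2\sin(\omega/2p)}{\omega}\sum_jx_je^{-\mathrm i\omega j/p}\Big|\ge\frac2{\pi p}\Big|\sum_jx_je^{-\mathrm i\omega j/p}\Big|.$$

Apply Plancherel's theorem and keep only these frequencies. This gives

$$Q\ge\frac4{\pi^2p}e^{-\pi^2p}\|x\|_2^2.$$

On the other hand, $Q\le2\|x\|_1\max_l|Z(s_l)|$. The entries of $x$ are multiples of $2^{-p}$, so $\|x\|_2^2\ge2^{-p}\|x\|_1$. Therefore

$$\max_l|Z(s_l)|\ge\frac{2}{\pi^2p}\,2^{-p}e^{-\pi^2p}\ge e^{-13p}=8\gamma.$$

Subtracting the error $2\gamma$ proves the claim. $\square$

A *sweeping machine* has a nondeterministic finite control and a tape of $mk$ symbols of $p$ bits each, initially zero. In each sweep it reads and replaces all symbols in a fixed order. It accepts by control state at the end of a sweep.

**Lemma C.3** (Simulation). *Consider a sweeping machine with $E$ transitions. There is a program with $3m$ channels, size $(Emk2^p)^{O(1)}$ and step-size ratio $\exp(O(k/p+p+\log m))$ such that:*

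- *an accepting computation with $T$ sweeps gives a run of length $O(Tmk)$ with all $|\ell_e|\le\gamma$;*
- *from any initial channel states, a run with all $|\ell_e|<2\gamma$ gives an accepting computation.*

*Proof.* Divide the tape into $m$ rows. Give each row three channels $I,O_0,O_1$ from Lemma C.2. To *clear* a channel, use drive zero and step $e^U/\xi$. To *hold* it, use drive zero and step $\xi e^{-U}$. Clearing leaves every state within $\xi$ of zero, and holding moves every state by at most $\xi$.

The start edge clears all channels. In sweep $t$, the program treats each row as follows, holding every channel that is not in use.

1. Clear $I$ and $O_{t\bmod2}$.
2. Follow $k$ machine transitions. Write the symbols they claim to read to $I$, and the symbols they produce to $O_{t\bmod2}$.
3. Read $I$ and $O_{(t-1)\bmod2}$ simultaneously. Test the difference of each pair of observations on the next edge, adding one holding edge for the last test.

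The vertices record the control state, the parity of $t$, the row and the position within these phases. A final edge of sign $+1$ is available when the machine accepts.

Only $O(mk)$ steps separate any observation of a channel from its latest clearing. Every update is nonexpansive in the state. Each test is therefore within $O(mkU\xi)$ of its value under perfect clearing and holding. Choose $\xi=\Theta(\gamma/(mkU))$ so that this error is at most $\gamma/2$.

If the claimed row equals the row written in the previous sweep, its ideal tests vanish. Otherwise, Lemma C.2 makes one of them at least $4\gamma$ in absolute value. In the first sweep, the cleared channel represents the zero row. This proves both claims. All steps lie in $[\xi e^{-U},e^U/\xi]$, which gives the ratio. $\square$

**Proof of Theorem 3.4.** Take $k=bp$, so the tape holds $mbp^2$ bits. The machine guesses an assignment in its first sweep. Each later sweep copies the tape and checks one clause. The formula has $2^{O(p)}$ clauses, so $E$ and $T$ are $2^{O(p)}$.

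Apply Lemmas C.3 and C.1 with equally spaced codes and $W=O(p)$. This gives the stated parameters and gap. When the number of variables is $\nu=\Theta(mbp^2)$, we have $d\log(\rho N)\log^2N=O(\nu)$ and $p=O(\nu^{1/3})$. A faster certifier would therefore decide 3-SAT in time $2^{o(\nu)}$.

For the last assertion, take $m=1$ and $b=p=\lceil\nu^{1/3}\rceil$, and enlarge $N=2^{O(p)}$ to exceed $\rho$. $\square$

**Proof of Theorem 4.2.** Membership follows from the space bound in Theorem 3.3. For hardness, fix a halting deterministic polynomial-space machine for a PSPACE-complete language, and an input of length $\nu$.

*Part (i).* A sweeping machine of polynomial size, with $m=p=1$, simulates this machine at one step per sweep, keeping the head position in its control. It uses $2^{\nu^{O(1)}}$ sweeps. Apply Lemmas C.3 and C.1 with a sufficiently large polynomial $W\ge\nu$. Then $N=\nu^{O(1)}$, so $e^{-W}\le e^{-N^c}$ for a constant $c>0$.

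*Part (ii).* Simulate the machine with a deterministic control of polynomial size and two binary stacks of height at most $k=\nu^{O(1)}$.

Build a graph whose vertices record the control state, both heights, and the claimed number of ones on each stack. A push takes two edges. A pop takes one edge, which guesses the popped bit and updates the claimed count. Every stack operation is followed by a checking edge. Add a start edge, and a final edge at acceptance. Let $T=2^{\nu^{O(1)}}$ bound the length of the path of the true computation.

Use one channel with rates $B^{2i}$ for $1\le i\le k+1$ and unit readout weights, where $B=100(k+1)T$. Let $\operatorname{set}(i,b)$ denote step $B^{1-2i}$ with drive $b\in\{0,1\}$. Up to an error $1/B$ per mode, it sets the modes $i,\dots,k+1$ to $b$ and preserves the others. We implement a stack as follows.

| Operation | Steps |
|---|---|
| Start | $\operatorname{set}(1,0)$ |
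| Push $b$ into position $i$ | $\operatorname{set}(i,b)$, then $\operatorname{set}(i+1,0)$ |
| Pop position $i$ | $\operatorname{set}(i,0)$ |
| Idle | $\operatorname{set}(k+1,0)$ |

At every checking edge within $T$ edges of the start, the readout is within $1/100$ of the true number of ones on this stack.

The program consists of two disjoint copies of the graph. Copy $\sigma\in\{1,2\}$ operates stack $\sigma$ and idles on all other edges. Its checking edges test the readout minus the claimed count for that stack. The final edges have sign $+1$ in copy 1 and sign $-1$ in copy 2. Give the two copies of edge number $j$ the codes $3j\delta$ and $(3j+1)\delta$, with an inverse-polynomial $\delta$ small enough to keep them in $[-1,1]$. Two codes are within $\delta$ exactly when they represent the same edge of the graph.

Apply Lemma C.1 with $\gamma=1/4$ and $W=\lceil\log(20T)\rceil$. Each layer has one step size, and width three suffices.

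If the machine accepts, the two copies of its computation are at distance $\delta$. Their outputs are at least $0.9$ and at most $-0.9$, so $R(\delta)\ge1.8$.

Conversely, suppose two words within distance $\delta$ have outputs more than $1.1$ apart. The outputs then have opposite signs, and both exceed $e^{-W}$ in absolute value. By Lemma C.1(b), both words end with runs whose tests are below $1/2$ in absolute value. These runs follow the same path of the graph, one in each copy. A first incorrect pop would be checked within $T$ edges of the start, and its test would have absolute value at least $0.99$ in one copy. Hence all guesses are correct, and the machine accepts. $\square$

## D. Proof of Theorem 4.1

Enumerate the last edge of the word. This fixes the vectors $c_a$ and the term $f$. It remains to optimize over possibly empty paths from an initial vertex to the tail of that edge. Unrolling (6) shows that such a path contributes

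$$\sum_t\sum_ag_a(u_t,s^a_t),\qquad g_a(u,s)=\int_s^{s+\Delta_a(u)}c_a^\top e^{\sigma A_a}w_a(u)\,d\sigma,\tag{13}$$

where $s^a_t$ is the sum of the later steps of head $a$ on the path. Let $\Delta_+$ be the smallest positive step. If there is none, (13) vanishes.

**Bounding the length.** Choose $s_\infty$ so that integration over $\sigma>s_\infty$ contributes at most $\varepsilon/16$ to (13) on every path. The bound $Me^{-\alpha s}$ provides such a number of polynomial bit length.

Call a position *live* if $\Delta_a(u_t)>0$ and $s^a_t\le s_\infty$ for some $a$. There are at most $r(1+s_\infty/\Delta_+)$ live positions. Deleting other positions leaves the forcing of every head on $[0,s_\infty]$ unchanged. We may therefore delete all cycles within each stretch of non-live positions, changing (13) by at most $\varepsilon/8$ in total.

The remaining path has length at most $2^H$, where $H\ge1$ is polynomial in $S$ and $\log(1/\varepsilon)$. After adding a loop with zero steps at each vertex, we may assume that the length is exactly $2^H$.

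**Rounding the clocks.** Put $\theta=\varepsilon/(8\Gamma)$ and $\eta=\theta/(4H)$. Let $[\,\cdot\,]$ round each coordinate up to the grid $\{0\}\cup\{\Delta_+(1+\eta)^j:j\ge0\}$. On the binary tree of the path, define vectors $D,s\in\mathbb R^r$ as follows. A leaf has $D=[\Delta(u)]$, and the root has $s=0$. For a block $J$ with earlier half $J_1$ and later half $J_2$, set

$$D(J)=[D(J_1)+D(J_2)],\qquad s(J_2)=s(J),\qquad s(J_1)=[s(J)+D(J_2)].$$

All summands are nonnegative, and each passes through at most $2H$ roundings. The value $\hat s_t$ at leaf $t$ therefore satisfies

$$s^a_t\le\hat s^a_t\le(1+\eta)^{2H}s^a_t\le(1+\theta)s^a_t.$$

Let $k_a(v)=\max_u|c_a^\top A_ae^{vA_a}w_a(u)|$. For each head, the integration intervals in (13) are disjoint. Replacing $s_t$ by $\hat s_t$ thus changes (13) by at most

$$\sum_a\int_0^\infty\!\!\int_\sigma^{(1+\theta)\sigma}k_a(v)\,dv\,d\sigma\le\theta\sum_a\int_0^\infty v\,k_a(v)\,dv\le\frac\varepsilon8.$$

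Only $(S+\Gamma/\varepsilon)^{O(1)}$ grid values can occur in each coordinate.

**Dynamic programming.** Let $V_k(q,q',s,D)$ be the largest rounded contribution of a path of length $2^k$ from $q$ to $q'$ whose top block has values $s$ and $D$. Set it to $-\infty$ if there is no such path or an index exceeds the possible range. Compute $V_0$ by enumerating edges, and then use

$$V_{k+1}(q,q'',s,D)=\max_{\substack{q',\,D_1,\,D_2\\ [D_1+D_2]=D}}\Big\{V_k\big(q,q',[s+D_2],D_1\big)+V_k(q',q'',s,D_2)\Big\}.$$

Maximize $V_H$ with $s=0$ over initial vertices and $D$, add $f$, and maximize over the last edge.

It suffices to evaluate each $g_a(u,s)=c_a^\top A_a^{-1}\big(e^{(s+\Delta_a(u))A_a}-e^{sA_a}\big)w_a(u)$ to accuracy $\varepsilon2^{-H}/(8r)$. Scaling and squaring achieves this with polynomially many bits, because all intermediate exponentials have norm at most $M$. The total error is below $\varepsilon$, and the running time is $(S+\Gamma/\varepsilon)^{O(r)}$.

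For $R(\delta)$, apply the same algorithm to pairs of labels at distance at most $\delta$, with $2r$ heads and output $y-\tilde y$. $\square$
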